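# Latent class analysis for multi-layer categorical data without local independence

Claude

*Autonomous unpublished manuscript*

## Abstract

When $N$ subjects answer the same $J$ items on $L$ occasions, or layers, answers to one item tend to persist, and answers given on one occasion share that occasion's influence. The existing theory of multi-layer latent class analysis excludes both effects. We keep its binomial item model but allow arbitrary, unknown dependence along items and along layers. For sparse responses, we determine the exact exponent of the minimax misclassification rate. It is the value of an explicit convex program, which we call the star divergence. A polynomial-time algorithm attains it without knowing the item parameters or the dependence, and this gives a sharp threshold for exact recovery. At response rate $\rho$, well-separated classes have an exponent of order $\rho\min(J,L)$, compared with $\rho JL$ under local independence. Without assuming sparsity, we characterize consistent classification through weighted matchings between items and layers. Finally, for responses with $M+1$ categories, we show that generic identifiability holds up to $(M+1)^{(1/4+o(1))JL}$ classes and fails beyond.

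## 1. Introduction

Panel surveys and repeated assessments produce response matrices $R_1,\dots,R_L\in\{0,\dots,M\}^{N\times J}$, where $R_l(i,j)$ is the answer of subject $i$ to item $j$ in layer $l$. The latent class model (Goodman, 1974) explains such answers by a small number of hidden groups. Qing (2024) introduced a multi-layer version with binomial responses, proposed three spectral methods for it, and concluded that additional layers improve their accuracy.

That analysis assumes local independence: given the class, all $JL$ answers of a subject are independent. For repeated questionnaires this is doubtful in two ways. A subject may keep a personal attitude to an item, and a subject's state on one day may affect every answer given that day. Together these effects connect the whole $J\times L$ array, so it cannot be partitioned into independent blocks. We ask how much the layers are then worth, and how they should be combined.

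Optimal error exponents are known for independent responses. Lyu and Gu (2025) attain them in latent class models by likelihood refinement. Abbe and Sandon (2015) and Zhou and Amini (2020) treat block models, and Ndaoud et al. (2022) and Braun and Tyagi (2023) study very unbalanced bipartite graphs. Dependence has been allowed within disjoint groups of items (Bowers and Culpepper, 2022; Chen et al., 2024), in singular vector perturbation bounds (Agterberg et al., 2022), and in a probit model for multi-layer networks (Shi et al., 2026). For the dependence considered here, the inequalities of Janson (2004) bound the error of a given additive score, but do not identify the best classifier. We know of no earlier sharp exponent or identifiability threshold in this setting. Our contributions are the following.

- **Model.** We replace local independence by a much weaker requirement: sets of responses with no item and no layer in common are independent. We determine, to leading exponential order, how many classes remain identifiable.
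- **Algorithms.** We select $O(\min(J,L))$ item–layer pairs by linear programming and score clusters of nonzero responses among them. A spectral step supplies the item parameters.
- **Theoretical guarantees.** We find the minimax error exponent for sparse data, including its constant, and prove that the algorithm attains it. We also give a necessary and sufficient condition for consistency that does not require sparsity.

Several ideas are borrowed. Testing through a least favorable pair goes back to Huber and Strassen (1973), and Goldenshluger et al. (2015) use convex duality to test convex sets of Poisson means. De Oliveira et al. (2021) study decisions from signals with known marginals and unrestricted dependence, which corresponds to a single layer. Describing dependent rare events by clusters is classical in compound Poisson approximation (Barbour et al., 1992). The difficulty here is that our families of laws are not convex, and each response may depend on $J+L-2$ others.

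*Notation.* We write $[m]=\{1,\dots,m\}$, $x_+=\max(x,0)$ and $n=\min(J,L)$. A *cell* is a pair $e=(j,l)$. A *line* is the set of all cells of one item or of one layer. A *star* is a nonempty subset of a line, and a *matching* is a set with at most one cell in each line. Connected components of a set of cells are formed by joining cells that share a line. For weights $\alpha$ on cells, $\alpha(S)=\sum_{e\in S}\alpha_e$. Constants $C_\eta$ and $c_\eta$ are positive and depend only on $\eta$.

## 2. Model

Write $Y_i(e)=R_l(i,j)$ for $e=(j,l)$. Let $\Theta_l\in[0,M]^{J\times K}$ be the item parameter matrix of layer $l$, and put $\theta_k(e)=\Theta_l(j,k)$. The sparsity parameter is $\rho=\max_{k,e}\theta_k(e)$.

Subjects are independent. Subject $i$ has class $\ell(i)=k$ with probability $\pi_k>0$, where $k\in[K]$ and $K\ge2$. Given $\ell(i)=k$, the array $Y_i$ has a law $P_k$ with two properties.

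**(M1)** $Y_i(e)\sim\mathrm{Binomial}(M,\theta_k(e)/M)$ for every cell $e$.

**(M2)** If no line meets both $E$ and $E'$, then $(Y_i(e))_{e\in E}$ and $(Y_i(e))_{e\in E'}$ are independent.

We call this the *two-way latent class model*. The dependence may differ between classes.

**Remark 1.** Arrays satisfying (M2) are called dissociated (McGinley and Sibson, 1975). The same assumption underlies two-way clustered inference in econometrics (Cameron et al., 2011). It holds in the model of Qing (2024). It also holds whenever $Y(j,l)=F_{jl}(U_j,V_l,\varepsilon_{jl})$ for arbitrary functions $F_{jl}$ of independent item effects, layer effects and noise variables. We do not assume that such a representation exists.

Our benchmark is the minimax error for one subject when the item parameters are known:
$$
\mathscr E=\inf_g\ \sup_{P_1,\dots,P_K}\ \sum_k\pi_kP_k\big(g(Y)\ne k\big).
$$
The supremum is over all laws satisfying (M1) and (M2). For an estimator $\hat\ell$ of all labels, $\hat f$ denotes the fraction of misclassified subjects, minimized over relabelings of the classes.

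## 3. Algorithms

Two cells with no common line are both nonzero with probability at most $\rho^2$. To first order in $\rho$, nonzero responses can therefore occur together only in stars. This motivates the following definition.

For a nonnegative array $p$, let $\mathcal F(p)$ be the set of nonnegative vectors $\mu$, indexed by stars, with $\sum_{S\ni e}\mu_S=p_e$ for all $e$. For $0<\lambda<1$ and $z\in\mathbb R_+^2$, put
$$
\psi_\lambda(z)=(1-\lambda)z_1+\lambda z_2-z_1^{1-\lambda}z_2^{\lambda}.
$$
The *star divergence* is
$$
I(p,q)=\sup_{0<\lambda<1}I_\lambda(p,q),\qquad
I_\lambda(p,q)=\min_{\mu\in\mathcal F(p),\ \nu\in\mathcal F(q)}\ \sum_S\psi_\lambda(\mu_S,\nu_S).\tag{1}
$$
Allowing only one-cell stars would give the Chernoff–Hellinger divergence of Abbe and Sandon (2015).

**Lemma 1.**

1. $I_\lambda$ and $I$ are subadditive in $(p,q)$, and $I_\lambda$ is nonnegative and concave in $\lambda$.
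2. Consider finitely many *sources* $u$, each consisting of a line and a vector $z_u\in\mathbb R_+^2$. Suppose that $(p_e,q_e)=c_e(1,1)+\sum_uf_{eu}z_u$ for all $e$, where $c_e\ge0$, $f_{eu}\in[0,1]$, and $f_{eu}=0$ off the line of $u$. Then $I_\lambda(p,q)\le\sum_u\psi_\lambda(z_u)$.
3. If $|p_e-q_e|\le\delta$ for all $e$, and $p=q$ outside a union of $t$ lines, then $I(p,q)\le\delta t$.
4. $I_\lambda(p,q)\ge\sum_{e\in\mathcal M}\psi_\lambda(p_e,q_e)$ for every matching $\mathcal M$.

Program (1) has exponentially many variables, so we work with a discretized dual. Fix $\eta>0$ such that $1/\eta$ is an even integer. Let $\gamma_r=(1+\eta)^r$, and let $m$ be the least integer with $\gamma_m^\eta\ge1+1/\eta$. Put $\mathcal Z=\{(1,\gamma_1),\dots,(1,\gamma_m),(0,1)\}$ and define
$$
\begin{aligned}
\mathrm{LP}_\lambda(p,q)=\ &\max_{y\ge0}\ \sum_e\sum_{r=0}^m y_{er}(q_e-\gamma_rp_e)\\
&\text{subject to }\sum_{e\in v}\sum_{r=0}^my_{er}(z_2-\gamma_rz_1)_+\le\psi_\lambda(z)\quad\text{for all lines }v\text{ and }z\in\mathcal Z.
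\end{aligned}\tag{2}
$$

**Algorithm 1 (Star test).**

*Input:* nonnegative estimates $\hat p,\hat q$ of the parameters of two classes, one response array $Y$, and $\eta$.

1. Choose $\lambda\in\{\eta,2\eta,\dots,1-\eta\}$ to maximize $\mathrm{LP}_\lambda(\hat p,\hat q)+\mathrm{LP}_{1-\lambda}(\hat q,\hat p)$. Let $y^+$ and $y^-$ be optimal vertices of the two programs.
2. Let $H$ be the set of cells carrying a nonzero variable. Take the $\lfloor\eta n\rfloor$ lines containing the most cells of $H$, remove their cells from $H$, and set the corresponding variables to zero.
3. Define $\alpha_e$ and $\beta_e$ by the following identity in $z$:
$$
-(1-\lambda)\alpha_ez_1-\lambda\beta_ez_2=h_e(z):=\sum_ry^+_{er}\Big(\frac{z_2}{1+\eta}-\gamma_rz_1\Big)+\sum_ry^-_{er}\Big(\frac{z_1}{1+\eta}-\gamma_rz_2\Big).
$$
4. Let $\mathcal S(Y)$ consist of those connected components of $\{e\in H:Y(e)>0\}$ that are stars. Compute
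$$
T_1=\sum_{S\in\mathcal S(Y)}\log(1+\alpha(S))-\sum_e\alpha_e\hat p_e,\qquad
T_2=\sum_{S\in\mathcal S(Y)}\log(1+\beta(S))-\sum_e\beta_e\hat q_e.
$$
5. Return the first class if $T_1<T_2$, and the second otherwise.

The statistics $T_1$ and $T_2$ measure evidence against the first and second class. The next lemma shows that one of them is large for every possible response array.

**Lemma 2.** Let $p,q$ have entries in $[0,\rho]$, and let $\hat p,\hat q$ differ from them by at most $\delta$ in each cell.

1. Every line contains at most $C_\eta$ cells of $H$, so $|H|\le C_\eta n$. Also $|\alpha_e|,|\beta_e|\le C_\eta$.
2. The logarithms in Step 4 are well defined, and for every $Y$,
$$\max(T_1,T_2)\ge I(p,q)-4\eta\rho n-C_\eta\delta n.$$

To estimate the item parameters, we use the fact that responses on a matching are independent given the class.

**Algorithm 2 (Latent Class Analysis by Stars, LCA-Star).**

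*Input:* $\{R_l\}_{l=1}^L$, $K$ and $\eta$. Split the subjects into four folds of nearly equal size.

1. Choose a matching $\mathcal M$ in one of two ways.
   - *Random version.* Draw a matching of size $n$ uniformly.
   - *Screened version.* Let $\hat\Gamma_{ef}$ be the mean of $Y_i(e)Y_i(f)$ over fold 1. Put $\hat d(e,e')=\max_f|\hat\Gamma_{ef}-\hat\Gamma_{e'f}|$, where $f$ shares no line with $e$ or $e'$. Select $1/\eta$ pivot cells, each as far as possible from its nearest earlier pivot. Group all cells by their nearest pivot. Cycle through the groups, adding one cell from each whenever this keeps $\mathcal M$ a matching, until no cell can be added.
2. Take the best rank-$K$ approximation of the responses of fold 2 on $\mathcal M$. Apply a constant-factor K-means algorithm (Kanungo et al., 2004) to its rows, obtaining centers $\hat c_1,\dots,\hat c_K$.
3. For each cell $e$, assign the subjects of fold 3 to their nearest centers, ignoring the at most two cells of $\mathcal M$ that share a line with $e$. Let $\hat\theta_k(e)$ be the mean of $Y_i(e)$ over the subjects assigned to $k$.
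4. For each subject of fold 4, run Algorithm 1 with $(\hat\theta_k,\hat\theta_{k'})$ for all $k<k'$. Return the class that wins all its comparisons, or any class if there is none.
5. Rotate the folds. Align the four labelings by matching the arrays $\hat\theta_k$ in the maximum norm.

**Remark 2.** Program (2) has $O_\eta(JL)$ variables, so both algorithms run in polynomial time for fixed $\eta$. Neither uses $\rho$. The pivot rule is that of Gonzalez (1985), and $\hat d$ resembles the dissimilarity of Zhang et al. (2017).

## 4. Main results

In this section $K$, $M$ and $\pi$ are fixed. Put
$$I_*=\min_{k\ne k'}I(\theta_k,\theta_{k'}).$$
By Lemma 1(3), $I_*\le\rho n$. The reason for scoring stars is that the resulting exponential moment has a first-order bound involving only the marginals.

**Lemma 3.** Let $Y$ satisfy (M1) and (M2) with means $p_e\le\rho$. Let $H$ have at most $D$ cells in each line, and let $|\alpha_e|\le D$. Define $\mathcal S(Y)$ as in Algorithm 1. There are positive constants $\rho_D$ and $C_D$ such that, for $\rho\le\rho_D$,
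$$
\mathbb E\prod_{S\in\mathcal S(Y)}(1+\alpha(S))\le\exp\Big(\sum_{e\in H}\alpha_ep_e+C_D\rho^2|H|\Big).
$$

Our first theorem needs no rank or separation condition.

**Theorem 1.** For every $\epsilon>0$ there are $\rho_0>0$ and $C<\infty$, depending only on $\epsilon$ and $\pi$, such that for all $J$, $L$ and all item parameters with $\rho\le\rho_0$,
$$
\big|\log\mathscr E+I_*\big|\le\epsilon\rho n+C.
$$
Pairwise star tests attain the upper bound on $\mathscr E$. The lower bound holds for one choice of $P_1,\dots,P_K$, even if that choice is revealed to the classifier.

For unknown item parameters we let $N\to\infty$ and make two assumptions.

**Assumption 1.** $\rho\to0$, $\rho n\to\infty$, and $I_*\ge a\rho n$ for a constant $a>0$.

**Assumption 2.** One of the following holds.

- *(Screened version)* $\rho^2N\gg\log(N+J+L)$.
- *(Random version)* $\rho N\gg\log(N+J+L)$, and $\sum_e(\theta_k(e)-\theta_{k'}(e))^2\ge a'\rho^2JL$ for all $k\ne k'$ and a constant $a'>0$.

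The separation condition of the random version follows from Assumption 4 of Qing (2024). It implies $I_*\ge a'\rho n/8$, by averaging Lemma 1(4) at $\lambda=1/2$ over matchings of size $n$.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold, and fix $\epsilon>0$.

1. For every sufficiently small fixed $\eta$, uniformly over all laws satisfying (M1) and (M2), LCA-Star has $\hat f\le\exp(-(1-\epsilon)I_*)$ with probability $1-o(1)$.
2. If $(1+\epsilon)I_*\le\log N$, there are laws satisfying (M1) and (M2) under which every estimator has $\hat f\ge\exp(-(1+\epsilon)I_*)$ with probability $1-o(1)$.

Since $N\hat f$ is an integer, a sharp threshold follows.

**Corollary 1.** Under Assumptions 1 and 2, if $\liminf I_*/\log N>1$, then LCA-Star with small $\eta$ recovers every label with probability $1-o(1)$, whatever the two-way dependence. If $\limsup I_*/\log N<1$, there is a two-way dependence under which every estimator fails to do so with probability $1-o(1)$.

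Under local independence, items and layers contribute through their product $JL$. Under two-way dependence, the order of the exponent is limited by whichever is scarcer. Additional layers raise that order only until $L$ reaches $J$.

The next theorem does not require sparsity. For two arrays $p,q$ and $r\in\mathbb Z$, define the *level* $E_r=\{e:2^{r-1}<p_e+q_e\le2^r\}$. Put
$$
W(p,q)=\sum_r\ \max_{\text{matchings }\mathcal M\subseteq E_r}\ \sum_{e\in\mathcal M}\frac{(p_e-q_e)^2}{p_e+q_e},\qquad W_*=\min_{k\ne k'}W(\theta_k,\theta_{k'}).
$$

**Theorem 3.** Suppose that $\rho\le\kappa M$ with $\kappa<1$. There are positive constants $c,C$, depending only on $\kappa$, $M$ and $\pi$, such that
$$c\exp(-CW_*)\le\mathscr E\le C/W_*.$$
Hence $\mathscr E\to0$ if and only if $W_*\to\infty$.

This is an analogue, for dissociated arrays, of Kakutani's (1948) criterion for product measures. Since $W_*\le8\rho n$, the condition $\rho n\to\infty$ in Assumption 1 is necessary. In particular, with boundedly many layers, no number of items guarantees consistency.

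## 5. The number of identifiable latent classes

We now fix $J,L,M$ and ask whether the mixture $\sum_k\pi_kP_k$ determines $\pi$ and the item parameters.

A *pattern* $G$ is a set of cells with a value in $[M]$ attached to each. Let $\phi(G)$ be the probability that $Y$ takes these values. The indicators of patterns, including the empty one, form a basis for the functions of $Y$. Therefore (M2) holds exactly when every $\phi(G)$ is the product of $\phi$ over the components of $G$. For binary variables this is the parametrization of Drton and Richardson (2008).

The strictly positive laws satisfying (M1) and (M2) thus form a nonempty open set $\mathcal U$. Its coordinates are the means $\theta(e)$ and the values $\phi(G)$ of connected patterns with at least two cells. Below, *generic* means Lebesgue almost every $\pi$ and $(P_1,\dots,P_K)\in\mathcal U^K$.

**Theorem 4.**

1. If $K\le(M+1)^{\lfloor(J-1)/2\rfloor\lfloor(L-1)/2\rfloor}$, then a generic mixture determines $\pi$ and $\{\Theta_l\}$ up to relabeling, among all two-way models with $K$ classes.
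2. If $K\ge n^{J+L}(M+1)^{JL/4+1}$, then generically $(\pi,\{\Theta_l\})$ is not even locally identifiable.

As $n\to\infty$, both bounds are $(M+1)^{(1/4+o(1))JL}$. For locally independent binary responses the threshold is $2^{(1-o(1))JL}$ (Bocci et al., 2014), so two-way dependence divides the exponent by four. Part 1 applies the three-block method of Allman et al. (2009). Part 2 shows that no other argument can improve its exponent.

## 6. Examples

The following are exact calculations with $K=2$, $p=\theta_1$ and $q=\theta_2$.

*Example 1: A common ratio.* Suppose that each cell has either $q_e=p_e$ or $q_e=\gamma p_e$, for one $\gamma>1$. Let $w$ be the largest value of $\sum_{e\in\mathcal M}p_e$ over matchings of cells of the second kind. By the König–Egerváry theorem, there are nonnegative line weights $u_v$, of total $w$, with $\sum_{v\ni e}u_v\ge p_e$ on those cells. Lemma 1(2) with sources $u_v(1,\gamma)$, together with Lemma 1(4), gives
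$$I_*=w\sup_\lambda\psi_\lambda(1,\gamma).$$
Here one matching carries the whole minimax exponent.

*Example 2: Random item parameters.* Let the entries of $p$ and $q$ be independent and uniform on $[b\rho,\rho]$, where $0\le b<1$. The case $b=0$ is the simulation design of Qing (2024). Placing the sources $\rho(b,1)$ and $\rho(1,b)$ on each of $n$ parallel lines gives $I_*\le(1-\sqrt b)^2\rho n$.

For the reverse bound, write $\psi_{1/2}$ as the sum of its restrictions to $\{z_2>z_1\}$ and $\{z_2<z_1\}$. Both are convex and homogeneous, so the proof of Lemma 1(4) applies to each with its own matching. With high probability as $n\to\infty$, there is a matching of size $n$ with all parameters near $\rho(b,1)$, and another with all parameters near $\rho(1,b)$. Hence
$$I_*=(1+o_{\mathbb P}(1))(1-\sqrt b)^2\rho n.$$
For $b=1/4$ the constant is $0.25$, while a single matching gives at most $\sup_\lambda\psi_\lambda(1/4,1)\approx0.127$. Keeping only independent responses loses about half of the exponent.

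*Example 3: Failure of the likelihood rule.* Let $J=L^2$, $\rho\to0$ and $\rho L\to\infty$. Set $p\equiv\rho/2$. Let $q=\rho$ on the first layer and on the cells $(l,l)$, and $q=p$ elsewhere. Suppose that a subject's answers in the first layer all coincide, and that everything else is independent.

In class 2 the first layer is zero with probability at least $1-\rho$. It then contributes at most $-\rho J/2$ to the log-likelihood ratio computed under local independence, while the other cells contribute $O_{\mathbb P}(\rho L)$. That rule therefore misclassifies almost all of class 2, even with the true parameters. Yet $I_*\asymp\rho L$, and screened LCA-Star has exponentially small error once $\rho^2N\gg\log(N+J+L)$.

## 7. Conclusion and future work

Latent classes in multi-layer categorical data can be identified and recovered under arbitrary dependence along items and layers. For sparse responses, the star divergence gives the best exponent that can be guaranteed, and LCA-Star attains it.

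Three questions remain open. The first is the exact exponent when $\rho$ is not small, where we have characterized only consistency. The second is the optimal error when $\rho N$ is too small to estimate individual item parameters. The third is adaptation: our guarantees are minimax over the dependence, and a method that learns it could do better on weakly dependent data.

## Appendix A. Proofs of theoretical results

### A.1. Proof of Lemma 1

The function $\psi_\lambda$ is nonnegative, convex and positively homogeneous, hence subadditive. It is also concave in $\lambda$. Feasible vectors in (1) can be added, and a minimum of concave functions is concave. This proves part 1.

For part 2, let $S_u$ contain each cell $e$ independently with probability $f_{eu}$. Put $(\mu_S,\nu_S)=\sum_u\mathbb P(S_u=S)z_u$ for each star $S$, and add $c_e(1,1)$ at $S=\{e\}$. These vectors are feasible. Subadditivity and $\psi_\lambda(1,1)=0$ give the bound.

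Part 3 follows by placing the sources $(\delta,0)$ and $(0,\delta)$ on each of the $t$ lines.

For part 4, note that a star contains at most one cell of $\mathcal M$, and that $\sum_{S\ni e}\psi_\lambda(\mu_S,\nu_S)\ge\psi_\lambda(p_e,q_e)$. ∎

### A.2. Proof of Lemma 2

*Sparsity.* The constraint for $z=(0,1)$ says that the variables of (2) sum to at most $\lambda$ on each line. Their total is thus at most $\lambda n$, and $|\alpha_e|,|\beta_e|\le C_\eta$.

All right sides in (2) are at least $c_\eta$, and all coefficients are at most $\gamma_m$. So a line with a tight constraint carries mass at least $c_\eta/\gamma_m$. Each cell lies in two lines, so at most $C_\eta n$ constraints are tight. At a vertex, the number of positive variables is at most the number of tight constraints. Hence $|H|\le C_\eta n$ before the removal in Step 2. After it, each line contains at most $2C_\eta n/(\lfloor\eta n\rfloor+1)\le2C_\eta/\eta$ cells. This proves part 1.

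*The value of the programs.* We claim that
$$
\mathrm{LP}_\lambda(p,q)+\mathrm{LP}_{1-\lambda}(q,p)\ge I_\lambda(p,q).\tag{3}
$$
By linear programming duality, there are $w_{vz}\ge0$ with $\sum_{v,z}w_{vz}\psi_\lambda(z)=\mathrm{LP}_\lambda(p,q)$ and
$$
\gamma_rp_e+\sum_{v\ni e}\sum_{z\in\mathcal Z}w_{vz}(z_2-\gamma_rz_1)_+\ge q_e\qquad\text{for all }e\text{ and }0\le r\le m.\tag{4}
$$
Fix $e$ with $q_e>p_e$. Consider the vectors
$$c(1,1)+\sum_{v\ni e}\sum_zf_{vz}w_{vz}z,\qquad c\ge0,\quad f_{vz}\in[0,1],$$
whose first coordinate is $p_e$. The second coordinate is maximized by using the vectors in decreasing order of $z_2/z_1$, with $(1,1)$ last. If the last ratio used is $\gamma_r$, the maximum equals the left side of (4); when $p_e=0$, take $r=m$. The maximum is therefore at least $q_e$. The choice $f=0$ gives second coordinate $p_e$, so by convexity $(p_e,q_e)$ is one of these vectors.

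Lemma 1(2) now bounds $I_\lambda$ of the arrays restricted to $\{q>p\}$ by $\mathrm{LP}_\lambda(p,q)$. The cells with $q<p$ are symmetric, because $\psi_\lambda(z_1,z_2)=\psi_{1-\lambda}(z_2,z_1)$. Cells with $p=q$ cost nothing. Subadditivity gives (3).

For any $\lambda_0\in(0,1)$, there is a grid point $\lambda$ between $\lambda_0$ and $1/2$ that is within $\eta$ of $\lambda_0$. Concavity and nonnegativity give $I_\lambda\ge(1-2\eta)I_{\lambda_0}$. Replacing $(p,q)$ by $(\hat p,\hat q)$ changes each objective by at most $C_\eta\delta n$. The removal in Step 2 and the factors $1/(1+\eta)$ in Step 3 each cost at most $\eta n(\rho+\delta)$. Since $I(p,q)\le\rho n$, we obtain
$$
\sum_eh_e(\hat p_e,\hat q_e)\ge I(p,q)-4\eta\rho n-C_\eta\delta n.\tag{5}
$$

*An inequality for every star.* Let $S$ be a star in the line $v$. We show that
$$
\sum_{e\in S}h_e(z)\le\psi_\lambda(z)\qquad\text{for all }z\in\mathbb R_+^2.\tag{6}
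$$
By symmetry, homogeneity and continuity, it suffices to take $z=(1,\gamma)$ with $\gamma\ge1$. The terms involving $y^-$ are then nonpositive. The other terms sum to at most $g(\gamma/(1+\eta))$, where
$$g(t)=\sum_{e\in v}\sum_ry^+_{er}(t-\gamma_r)_+.$$
The function $g$ is nondecreasing and $\lambda$-Lipschitz. If $\gamma_s\le\gamma\le\gamma_{s+1}$ with $0\le s<m$, then
$$g(\gamma/(1+\eta))\le g(\gamma_s)\le\psi_\lambda(1,\gamma_s)\le\psi_\lambda(1,\gamma).$$
For $\gamma\ge\gamma_m$, the choice of $m$ gives $\partial_\gamma\psi_\lambda(1,\gamma)=\lambda(1-\gamma^{\lambda-1})\ge\lambda/(1+\eta)$. So the inequality persists, which proves (6).

Put $A=1+\alpha(S)$ and $B=1+\beta(S)$. Then (6) reads
$$(1-\lambda)Az_1+\lambda Bz_2\ge z_1^{1-\lambda}z_2^\lambda.$$
Letting either coordinate tend to infinity shows that $A,B>0$. Taking $z=(1/A,1/B)$ gives $A^{1-\lambda}B^\lambda\ge1$. Hence
$$(1-\lambda)T_1+\lambda T_2\ge\sum_eh_e(\hat p_e,\hat q_e),$$
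and (5) completes the proof. ∎

### A.3. Proof of Lemma 3

We use an induction familiar from cluster expansions and the Lovász local lemma (see Scott and Sokal, 2005). Constants depend only on $D\ge1$. Call a cell of $H$ *active* if its response is nonzero.

For each star $S\subseteq H$, let $\xi_S=\alpha(S)\mathbf 1\{S\in\mathcal S(Y)\}$. This variable is determined by the responses on $\bar S$, the set of cells of $H$ that share a line with a cell of $S$. Call $S$ and $S'$ adjacent if some line meets both $\bar S$ and $\bar S'$. This graph has degree at most a constant $d\ge1$. By (M2), disjoint families of stars with no adjacent pair give independent families of variables.

Distinct components share no line. So if $r$ distinct stars are all components, choosing one cell from each gives a matching of active cells. Each cell is active with probability at most $\rho$. Thus, for every family $\Gamma$ of stars,
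$$
\Big|\mathbb E\prod_{S\in\Gamma}\xi_S\Big|\le(D^2\rho)^{|\Gamma|}.\tag{7}
$$

Let $F(\mathcal A)=\mathbb E\prod_{S\in\mathcal A}(1+\xi_S)$. For $S\notin\mathcal A$, expand the product and group its terms by the connected family containing $S$:
$$
F(\mathcal A\cup\{S\})-F(\mathcal A)=\sum_\Gamma\mathbb E\Big[\prod_{S'\in\Gamma}\xi_{S'}\Big]F(\mathcal A\setminus\Gamma^+).\tag{8}
$$
Here $\Gamma$ ranges over connected families with $S\in\Gamma\subseteq\mathcal A\cup\{S\}$, and $\Gamma^+$ is $\Gamma$ together with its neighbors. There are at most $(\mathrm ed)^r$ such families of size $r$.

Put $C_1=\mathrm ed\,2^{d+1}D^2$ and suppose that $C_1\rho\le1/4$. We show by induction on $|\mathcal A|$ that $F(\mathcal A)>0$ and
$$
\Big|\frac{F(\mathcal A\cup\{S\})}{F(\mathcal A)}-1\Big|\le2C_1\rho\le\frac12.\tag{9}
$$
The induction hypothesis gives $0<F(\mathcal A\setminus\Gamma^+)\le2^{(d+1)|\Gamma|}F(\mathcal A)$. By (7) and (8), the left side of (9) is then at most $\sum_{r\ge1}(C_1\rho)^r\le2C_1\rho$, as required.

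After division by $F(\mathcal A)$, the terms of (8) with $|\Gamma|\ge2$ contribute $O(\rho^2)$. By (9), the term $\Gamma=\{S\}$ contributes $(1+O(\rho))\mathbb E\xi_S$. There are $O(|H|)$ stars in $H$, so adding them one at a time gives
$$
\log\mathbb E\prod_S(1+\xi_S)\le\sum_S\mathbb E\xi_S+O(\rho^2|H|).
$$

Finally,
$$
\sum_S\mathbb E\xi_S=\sum_{e\in H}\alpha_e\,\mathbb P(e\text{ is active and its component is a star}).
$$
View cells as edges of a bipartite graph on items and layers. A component that contains $e$ and is not a star contains a three-edge path through $e$. The two end edges of that path share no line, and there are at most $3D^2$ such paths. This event therefore has probability at most $3D^2\rho^2$. Since $\mathbb P(Y(e)>0)=p_e+O(\rho^2)$, the lemma follows. ∎

### A.4. Proof of Theorem 1

*Upper bound.* Work in the setting of Lemma 2, with $\rho$ small in terms of $\eta$. If $Y$ has means $p$, Lemmas 2(1) and 3 give
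$$\mathbb E\exp(T_1)\le\exp\big(C_\eta n(\delta+\rho^2)\big).$$
An error requires $T_1=\max(T_1,T_2)$. By Lemma 2(2) and Markov's inequality,
$$
\mathbb P(\text{the star test errs})\le\exp\big(-I(p,q)+4\eta\rho n+C_\eta n(\delta+\rho^2)\big).\tag{10}
$$
The same bound holds if $Y$ has means $q$. Take $\delta=0$ and $\eta\le\epsilon/8$, then choose $\rho_0$ small and sum over the $K-1$ competing classes.

*Lower bound.* For arrays $p,q$ with entries below $M$, put $\tilde p_e=-M\log(1-p_e/M)$, and define $\tilde q$ likewise. We construct laws $P,Q$ satisfying (M1) and (M2), with means $p,q$, such that for every $0<t\le1/4$,
$$
\sum_y\min(P(y),Q(y))\ge\exp\big(-(1+3t)I(\tilde p,\tilde q)-C_t\big).\tag{11}
$$

The objective in (1) is continuous, convex in $(\mu,\nu)$ on a compact convex set, and concave in $\lambda$. By the minimax theorem (Sion, 1958), there are $\mu\in\mathcal F(\tilde p)$ and $\nu\in\mathcal F(\tilde q)$ with
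$$\Psi(\lambda):=\sum_S\psi_\lambda(\mu_S,\nu_S)\le I(\tilde p,\tilde q)\qquad\text{for all }\lambda\in(0,1).$$
Let $P'$ and $Q'$ be the laws of independent Poisson counts $(X_S)$ with means $\mu$ and $\nu$. Independently for each cell $e$, throw $\sum_{S\ni e}X_S$ balls uniformly into $M$ boxes, and let $Y(e)$ count the occupied boxes. This defines $P$ and $Q$.

Under $P$, the boxes of cell $e$ are occupied independently with probability $1-\exp(-\tilde p_e/M)=p_e/M$, and similarly under $Q$. This gives (M1). No star meets two sets that have no line in common, which gives (M2). The same randomization is applied under both laws, so it suffices to prove (11) for $P'$ and $Q'$.

We have $(P')^{1-\lambda}(Q')^\lambda=\exp(-\Psi(\lambda))P^\lambda$, where $P^\lambda$ is the product Poisson law with means $\mu_S^{1-\lambda}\nu_S^\lambda$. Under $P^\lambda$, the variable $\Lambda=\log(Q'/P')$ is finite and has mean $-\Psi'(\lambda)$. For $\lambda\in[t,1-t]$, its variance satisfies
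$$
\sum_{S:\,\mu_S\nu_S>0}\mu_S^{1-\lambda}\nu_S^\lambda\log^2(\nu_S/\mu_S)\le C_t\Psi(\lambda).
$$
Indeed, $\gamma^\lambda\log^2\gamma/\psi_\lambda(1,\gamma)$ stays bounded as $\gamma$ tends to $0$, $1$ or $\infty$, uniformly over such $\lambda$. Jensen's inequality gives
$$
\sum\min(P',Q')\ge\exp\big(-\Psi(\lambda)-\mathbb E^\lambda\chi(\Lambda)\big),\qquad\chi(x)=\lambda x_++(1-\lambda)(-x)_+.
$$

Let $\lambda$ maximize $\Psi$ on $[t,1-t]$. If $\Psi'(\lambda)<0$, then $\lambda=t$, and concavity and nonnegativity give $-\Psi'(\lambda)\le\Psi(\lambda)/(1-t)$. The case $\Psi'(\lambda)>0$ is symmetric. In all cases $\chi(\mathbb E^\lambda\Lambda)\le2t\Psi(\lambda)$. As $\chi$ is 1-Lipschitz,
$$\mathbb E^\lambda\chi(\Lambda)\le2t\Psi(\lambda)+\sqrt{C_t\Psi(\lambda)}\le3t\Psi(\lambda)+C_t'.$$
This proves (11).

Apply (11) to a pair of classes attaining $I_*$, and give the other classes independent responses. The Bayes error is at least $\min_k\pi_k$ times the left side of (11). For $\rho\le1/2$, the entries of $\tilde p-p$ and $\tilde q-q$ lie in $[0,\rho^2]$. Lemma 1 therefore gives $I(\tilde p,\tilde q)\le I_*+\rho^2n$. Since $I_*\le\rho n$, taking $t$ and $\rho_0$ small completes the proof. ∎

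### A.5. Proof of Theorem 2

**The matching.** We first show that, for a constant $c>0$ and with probability $1-o(1)$,
$$
\sum_{e\in\mathcal M}(\theta_k(e)-\theta_{k'}(e))^2\ge c\rho^2n\qquad\text{for all }k\ne k'.\tag{12}
$$

In the random version, the sum divided by $\rho^2$ has mean at least $a'n$. Pad the array with zeros to a square of side $n'=\max(J,L)$. The variance formula for permutation sums (Hoeffding, 1951) bounds the variance by $JL/(n'-1)\le2n$. Chebyshev's inequality gives (12).

In the screened version, put $b_e=(\sqrt{\pi_k}\,\theta_k(e)/\rho)_{k\in[K]}$, a vector in the unit ball. If $e$ and $f$ share no line, then $\mathbb E\,Y(e)Y(f)=\rho^2\langle b_e,b_f\rangle$. By Bernstein's inequality and Assumption 2,
$$\hat\Gamma_{ef}/\rho^2=\langle b_e,b_f\rangle+o(1)$$
uniformly over such pairs, with probability $1-o(1)$. Hence $\hat d(e,e')\le\rho^2(\|b_e-b_{e'}\|+o(1))$.

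If some cell is at distance at least $x$ from every pivot, then that cell and the $1/\eta$ pivots have pairwise distances at least $x$. By compactness of the unit ball, every cell is therefore within $\tau\rho^2$ of its pivot, for a constant $\tau=\tau(\eta)>0$ that tends to zero with $\eta$.

Partition the unit ball into finitely many pieces of diameter at most $\tau$. Call $e$ *rare* if the cells whose vectors lie in the same piece as $b_e$ contain no matching of size seven. By König's theorem, $O(1)$ lines cover all rare cells.

Let $e',e''$ be non-rare cells with the same pivot. The piece of $b_{e'}$ contains some $b_f$ such that $f$ shares no line with $e'$, $e''$ or the pivot. Then $|\langle b_{e'}-b_{e''},b_f\rangle|\le2\tau+o(1)$, so
$$|\langle b_{e'}-b_{e''},b_{e'}\rangle|\le4\tau+o(1).$$
Exchanging $e'$ and $e''$ gives $\|b_{e'}-b_{e''}\|^2\le9\tau$ for large $N$.

Fix $k\ne k'$, and call $|\theta_k(e)-\theta_{k'}(e)|$ the contrast of $e$. By Lemma 1(3), the cells with contrast below $a\rho/2$ contribute at most $a\rho n/2$ to the star divergence. By Assumption 1 and Lemma 1, the remaining cells cannot be covered by fewer than $an/2$ lines. So they contain a matching of at least that size.

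Some group contains at least $a\eta n/2$ cells of this matching, and one of them is not rare. For small $\eta$, every non-rare cell of that group thus has contrast at least $a\rho/4$. Each cycle in Step 1 blocks at most $2/\eta$ cells of the matching. The group therefore contributes at least $a\eta^2n/4-1$ cells to $\mathcal M$, of which $O(1)$ are rare. This proves (12).

**The centers.** Condition on $\mathcal M$ and on the labels of fold 2. The response matrix $X$ in Step 2 then has independent entries, bounded by $M$ and with variances at most $\rho$. For such matrices, Bandeira and van Handel (2016) give
$$
\mathbb E\|X-\mathbb EX\|\le C\big(\sqrt{\rho N}+\sqrt{\rho n}+M\sqrt{\log(N+n)}\big)=o(\rho\sqrt{Nn}).
$$
Let $\hat X$ be the rank-$K$ approximation, and let $\tilde X$ replace each of its rows by the assigned center. Since $\mathbb EX$ has at most $K$ distinct rows,
$$
\|\tilde X-\mathbb EX\|_F\le C\|\hat X-\mathbb EX\|_F\le C\sqrt{8K}\,\|X-\mathbb EX\|.
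$$
With probability $1-o(1)$, each class has order $N$ members, so each class mean is within $o(\rho\sqrt n)$ of a center. By (12) these $K$ centers are distinct. Label them accordingly.

**The item parameters.** Fix $e$, and restrict all vectors to the cells of $\mathcal M$ sharing no line with $e$. For $k\neq k'$, the vector $\Delta=\hat c_{k'}-\hat c_k$ has $\|\Delta\|^2\ge c\rho^2n/2$. For large $N$, a subject of class $k$ is assigned to $k'$ only if
$$\langle Y-\theta_k,\Delta\rangle\ge\|\Delta\|^2/4.$$
By Chebyshev's inequality, this has probability at most $16\rho/\|\Delta\|^2=o(1)$, uniformly in $e$.

By (M2), the assignment is independent of $Y(e)$ given the class. The indicator of assignment to $k$ therefore has mean $\pi_k+o(1)$, and its product with $Y(e)$ has mean $\pi_k\theta_k(e)+o(\rho)$. That product has variance at most $M\rho$. Since $\rho N\gg\log(JL)$, Bernstein's inequality and a union bound give, with probability $1-o(1)$,
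$$\max_{k,e}|\hat\theta_k(e)-\theta_k(e)|=o(\rho).$$
Together with (12), this also shows that Step 5 aligns the labels correctly.

**Part 1.** Fold 4 is independent of $\hat\theta$. Given estimates with the accuracy above, (10) bounds the error probability of each of its subjects by
$$K\exp\big(-I_*+4\eta\rho n+o(\rho n)\big).$$
Take $\eta\le a\epsilon/8$ and apply Markov's inequality in each of the four rotations.

**Part 2.** Use the laws of Section A.4. For large $N$, their Bayes error $r$ is at least $\exp(-(1+\epsilon/2)I_*)$, so $Nr\to\infty$. The variables $r_i=1-\max_k\mathbb P(\ell(i)=k\mid Y_i)$ are independent, lie in $[0,1]$, and have mean $r$. Thus $\sum_ir_i\ge Nr/2$ with probability $1-o(1)$.

Given all responses and any randomness used by the estimator, the labels are independent. For a fixed relabeling, the number of errors is then a sum of independent Bernoulli variables with mean at least $\sum_ir_i$. It exceeds $Nr/4$ with probability $1-o(1)$. A union bound over the $K!$ relabelings finishes the proof. ∎

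### A.6. Proof of Theorem 3

Fix two classes with parameters $p,q$, and write $s_e=p_e+q_e$ and $d_e=q_e-p_e$.

*Upper bound.* Let $\mathcal M_r$ be an optimal matching in $E_r$, and put
$$T=\sum_r\sum_{e\in\mathcal M_r}\frac{d_e}{s_e}Y(e).$$
The means of $T$ in the two classes differ by $W(p,q)$. In either class, for $e\in E_r$ and $f\in E_{r'}$,
$$
|\mathrm{Cov}(Y(e),Y(f))|\le M\min(s_e,s_f)\le M\,2^{(1-|r-r'|)/2}\sqrt{s_es_f}.
$$
The covariance vanishes unless $e$ and $f$ share a line, and $e$ shares a line with at most two cells of each $\mathcal M_{r'}$. Using $2xy\le x^2+y^2$ and summing the geometric series gives $\mathrm{Var}(T)\le CW(p,q)$. By Chebyshev's inequality, the midpoint test errs with probability at most $C/W(p,q)$. Pairwise comparisons give the upper bound.

*Lower bound.* By (11), it suffices to show that $I(\tilde p,\tilde q)\le CW(p,q)$. With $A=1/(1-\kappa)$, we have $p\le\tilde p\le Ap$, the same for $q$, and $|\tilde q_e-\tilde p_e|\le A|d_e|$.

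Fix a level and put $s=2^r$. Build a matching in $E_r$ greedily, in decreasing order of $|d_e|$. Every $e\in E_r$ shares a line with a selected cell $f$ such that $|d_e|\le|d_f|$. So $E_r$ splits into groups, at most two for each selected $f$, each lying in one line and satisfying $|d_e|\le|d_f|$. We bound the star divergence of $(\tilde p,\tilde q)$ restricted to one group.

If $|d_f|\ge s/4$, Lemma 1(3) gives the bound $A|d_f|\le4Ad_f^2/s$.

Otherwise $\min(p_e,q_e)\ge s/8$ throughout the group. Lemma 1(2) then applies with the sources $(s/8,\,s/8+A|d_f|)$ and $(s/8+A|d_f|,\,s/8)$. Concavity in $\lambda$ gives $\psi_\lambda(z)\le2\psi_{1/2}(z)=(\sqrt{z_1}-\sqrt{z_2})^2$, so the bound is again $Cd_f^2/s$.

Summing over groups and levels proves the claim. ∎

### A.7. Proof of Theorem 4

Binomial laws with means in $(0,M)$ span $\mathbb R^{M+1}$. Their products therefore span all signed measures on any set of cells. We use this fact in both parts, together with the fact that a nonzero polynomial vanishes only on a null set.

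*Part 1.* Fix a cell $e$. Choose two rectangles of size $\lfloor(J-1)/2\rfloor\times\lfloor(L-1)/2\rfloor$ that share no line with each other or with $e$. These three blocks are independent given the class. By the spanning property, the $K$ class laws on each rectangle are generically linearly independent. The $K$ laws of $Y(e)$ are generically distinct.

By Kruskal's (1977) theorem, a tensor $\sum_{k\le K}a_k\otimes b_k\otimes c_k$ has a unique $K$-term decomposition, up to order and scaling, when the $a_k$ are linearly independent, the $b_k$ are linearly independent, and the $c_k$ are pairwise linearly independent. So the mixture determines the pairs $(\pi_k,\theta_k(e))$ up to order. The $\pi_k$ are generically distinct, which fixes a common order for all cells.

*Part 2.* The *area* of a connected pattern is the number of its items times the number of its layers. Order connected patterns by area, breaking ties arbitrarily. For a connected pattern $G$, let $\mathcal G(G)$ be the set of patterns that share no line with $G$ and whose components all precede $G$. It includes the empty pattern. Every nonempty pattern is uniquely $G\cup G'$ with $G$ connected and $G'\in\mathcal G(G)$.

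Let $x_1^2$ be the area of $G$, and let $x_2^2,x_3^2,\dots$ be the areas of the components of $G'$. The Cauchy–Schwarz inequality gives $\sum_ix_i\le\sqrt{JL}$. Since $x_i\le x_1$,
$$
\sum_{i\ge2}x_i^2\le x_1(\sqrt{JL}-x_1)\le JL/4.
$$
To specify $G'$, assign each line to one of at most $n-1$ components or to none, and then fill the resulting rectangles with values in $\{0,\dots,M\}$. Hence
$$
|\mathcal G(G)|\le K_1:=n^{J+L}(M+1)^{JL/4}.
$$

The mixture is determined by the numbers
$$
\sum_k\pi_k\,\phi_k(G)\,\phi_k(G'),\qquad G\text{ connected},\quad G'\in\mathcal G(G).\tag{13}
$$
When $G$ is a single cell, these are polynomials in $(\pi,\{\Theta_l\})$ alone. There are at most $JLMK_1\le JLK$ of them, fewer than the dimension $JLK+K-1$. By the constant rank theorem, a generic $(\pi,\{\Theta_l\})$ lies on a nonconstant smooth curve along which they are all fixed.

Now treat the remaining connected patterns $G$ in increasing order. For each one, (13) is a linear system in $(\phi_k(G))_{k\in[K]}$ whose coefficients involve only coordinates already chosen. By the spanning property, the functions $\phi(G')$ are linearly independent on $\mathcal U$. Since $|\mathcal G(G)|\le K$, the system generically has full row rank. Along the curve, near its starting point, it therefore has a continuous solution that starts at the original values and keeps (13) fixed.

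There are finitely many patterns and $\mathcal U$ is open. Sufficiently close to the starting point, we thus obtain a continuum of valid models with the same mixture and different $(\pi,\{\Theta_l\})$. ∎
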